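# The Lasso without a neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracle inequalities for the Lasso in generalized linear models use the curvature of the log-likelihood near the target. For a general bounded design, this confines the sparsity to order $\sqrt{n/\log p}$. We show that the restriction belongs to the likelihood and not to the model. For every one-parameter exponential family, we construct a convex loss whose excess risk dominates, on the whole natural parameter space, both the Kullback–Leibler divergence and a quarter of the squared Fisher distance. With this loss and the canonical link, the Lasso obeys an oracle inequality up to sparsity of order $n/(\log^2 n\log p)$. We assume bounded covariates, compatibility for the Fisher information, and a fourth moment bound at the target. The approximation error is measured in the new loss, and the design may be adaptive. In contrast, for every family whose support is bounded on one side, there is an orthonormal design on which the $\ell^1$-penalized likelihood is inconsistent at sparsity of order $\sqrt n$, for all tuning parameters.

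KEY WORDS: compatibility, exponential family, Lasso, margin, oracle

## 1. Introduction

Van de Geer (2007) showed that the Lasso with a convex loss mimics a sparse oracle under two conditions. One is compatibility between the $\ell^1$ norm and the norm of the model. The other is a margin condition in a neighborhood $\mathbf F_\eta$ of the target, and this neighborhood must contain a certain $\ell^1$ ball around the oracle. With $J$ active variables and tuning parameter $\lambda$, the ball has radius of order $J\lambda$. For a sup-norm neighborhood and bounded covariates, one therefore needs $J\lambda=O(1)$, that is, $J=O(\sqrt{n/\log p})$.

Least squares needs no neighborhood. We ask whether other generalized linear models can also do without one. For the likelihood the answer is no (Theorem 3.1). Our main result is that it becomes yes, in every one-parameter exponential family, after an explicit change of loss that preserves convexity (Theorems 1.1 and 2.1). The loss involves no bound on the target. We need no Lipschitz or self-concordance condition, and no small-ball condition on the design. Earlier work is discussed in Subsection 3.3, and the proofs are in Section 4.

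### 1.1 The model

Let $Q$ be a measure on $\mathbf R$ that is not concentrated at one point, and let

$$P_\theta(dy)=e^{\theta y-b(\theta)}Q(dy),\qquad \theta\in\Theta,$$

where $\Theta\neq\emptyset$ is the interior of the natural parameter space. We write $\mu=b'$ for the mean, $V=b''$ for the variance, and $\kappa(\theta)=E_\theta(Y-\mu(\theta))^4/V(\theta)^2$ for the kurtosis. The Kullback–Leibler divergence is

$$k(\theta,\theta+h)=b(\theta+h)-b(\theta)-h\mu(\theta).$$

We observe $(x_i,Y_i)$, $i=1,\dots,n$, adapted to a filtration $(\mathcal G_i)$. The covariate $x_i\in\mathbf R^p$ and the target $f_i^0\in\Theta$ are $\mathcal G_{i-1}$-measurable. Given $\mathcal G_{i-1}$, the response $Y_i$ has law $P_{f_i^0}$. This covers fixed designs, random designs, autoregressions and sequential experiments.

Put $f_\beta=(x_i^T\beta)_{i\le n}$, $V_i=V(f_i^0)$ and $\kappa_i=\kappa(f_i^0)$. The target need not be linear. Define

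$$\mathcal E(f)=\frac1n\sum_i k(f_i^0,f_i),\qquad \|g\|^2=\frac1n\sum_iV_ig_i^2,\qquad \|g\|_n^2=\frac1n\sum_i g_i^2 .$$

Thus $\mathcal E$ is the excess risk for the likelihood, and $\|\cdot\|$ is the Fisher norm at the target. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change.

### 1.2 The loss

Let $I$ be the interior of the convex hull of the support of $Q$. Let $\mathcal Y$ consist of $I$ and those endpoints of $I$ that are atoms, so that $P_\theta(\mathcal Y)=1$. For $z\in I$, put

$$\pi_\theta(z)=P_\theta(Y>z),\qquad \eta_\theta(z)=\log\frac{\pi_\theta(z)}{1-\pi_\theta(z)}.$$

The derivative of minus the log-likelihood is an integral over thresholds:

$$\mu(\theta)-y=\int_I\big(\pi_\theta(z)-1\{y>z\}\big)\,dz .$$

We give thresholds in the tails a logarithmically larger weight. Let

$$T(t)=\log(1+e^t)+e^t\log(1+e^{-t}),\qquad w(t)=T(t)+T(-t).$$

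For $y\in\mathcal Y$, define the score and the loss by

$$\psi(y,\theta)=\int_I w(\eta_\theta(z))\big(\pi_\theta(z)-1\{y>z\}\big)\,dz,\qquad \rho(y,\theta)=\int_{\theta_1}^\theta\psi(y,t)\,dt. \tag{1}$$

The choice of $\theta_1\in\Theta$ is immaterial. Our estimator is

$$\hat\beta=\arg\min_{\beta:\ f_\beta\in\Theta^n}\Big\{\frac1n\sum_i\rho(Y_i,x_i^T\beta)+\lambda\|\beta\|_1\Big\}. \tag{2}$$

One may also take any point whose criterion is within $\epsilon$ of the infimum, in particular when the minimum is not attained. This adds $2\epsilon$ to the right side of (7) below.

### 1.3 A global margin

Write $h_+=\max(h,0)$ and $h_-=\max(-h,0)$. Define the remainder

$$d(y;\theta,\theta+h)=\rho(y,\theta+h)-\rho(y,\theta)-h\psi(y,\theta),$$

and the one-sided curvatures

$$a^+(y,\theta)=\tfrac12E_\theta(Y-y)_+^2,\qquad a^-(y,\theta)=\tfrac12E_\theta(Y-y)_-^2 .$$

**Theorem 1.1** *(Global margin) The loss $\rho(y,\cdot)$ is finite and convex for each $y\in\mathcal Y$. For all $\theta,\theta+h\in\Theta$,*

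$$d(y;\theta,\theta+h)\ \ge\ \max\Big\{k(\theta,\theta+h),\ \tfrac12a^+(y,\theta)h_+^2+\tfrac12a^-(y,\theta)h_-^2\Big\}. \tag{3}$$

*Moreover $E_\theta\psi(Y,\theta)=0$ and $E_\theta a^\pm(Y,\theta)=V(\theta)/2$, so that*

$$E_\theta[\rho(Y,\theta+h)-\rho(Y,\theta)]\ \ge\ \max\big\{k(\theta,\theta+h),\ V(\theta)h^2/4\big\}.$$

*For $r=2,3$, the score satisfies*

$$E_\theta|\psi(Y,\theta)|^r\le C\,V(\theta)^{r/2}\,\kappa(\theta)^{(r-2)/2}\log^r(e\kappa(\theta)). \tag{4}$$

So the margin condition holds with $G(u)=u^2/4$ on the entire parameter space. The cost is in (4): the standard deviation of the score may exceed that of the likelihood score by a factor of order $\log(e\kappa)$. Subsection 3.2 shows that this cost cannot be avoided.

### 1.4 The stochastic part

Put $\xi_i=\psi(Y_i,f_i^0)$ and $a_i^\pm=a^\pm(Y_i,f_i^0)$. Let

$$D(f)=\frac1n\sum_i d(Y_i;f_i^0,f_i),\qquad N(g)^2=\frac1n\sum_i\big(a_i^+(g_i)_+^2+a_i^-(g_i)_-^2\big).$$

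By (3), whatever the data,

$$D(f)\ge\max\big\{\mathcal E(f),\ N(f-f^0)^2/2\big\}. \tag{5}$$

As in van de Geer (2007), we isolate the randomness in a single event. Let $\mathcal S=\mathcal S(\lambda_0,\lambda_1)$ be the event that

$$\Big\|\frac1n\sum_i\xi_ix_i\Big\|_\infty\le\lambda_0,\qquad\text{and}\qquad \|f_u\|\le10N(f_u)+\lambda_1\|u\|_1\ \text{ for all }u\in\mathbf R^p .$$

**Lemma 1.2** *Suppose that, for constants $K$, $A$ and $\sigma$, almost surely*

$$\max_{i,j}|x_{ij}|\le K,\qquad \max_iV_i\kappa_i\le A,\qquad \frac1n\sum_iV_i\log^3(e\kappa_i)\le\sigma^2 .$$

*For $0<\alpha<1$, take*

$$\lambda_0=CK\sigma\sqrt{\frac{\log(2p/\alpha)}n},\qquad \lambda_1=CK\sqrt A\,\log(2n)\sqrt{\frac{\log(2p)}n}.$$

*Then $\mathcal S$ has probability at least $1-\alpha-1/n-C\sqrt{A/(n\sigma^2)}$.*

The conditions involve four moments of the responses, at the target only. No mixing assumption is made.

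## 2. The oracle inequality

### 2.1 Compatibility

For $\mathcal J\subset\{1,\dots,p\}$, let $u_{\rm in}$ and $u_{\rm out}$ be the restrictions of $u$ to $\mathcal J$ and to its complement. We use the condition of van de Geer (2007), with the Fisher norm.

**Definition** *The set $\mathcal J$ is* compatible, *with constants $\phi>0$ and $0<\nu\le\infty$, if every $u$ with $\|u_{\rm out}\|_1\le3\|u_{\rm in}\|_1$ satisfies*

$$\|u_{\rm in}\|_1\le\sqrt{|\mathcal J|}\,\|f_u\|/\phi+\|u_{\rm out}\|_1/(1+\nu).$$

We write $\gamma=\nu/(2+\nu)$, with $\gamma=1$ when $\nu=\infty$.

### 2.2 The result

We measure the approximation error of $f\in\Theta^n$ by

$$R(f)=D(f)+N(f^0-f)^2/2 .$$

**Theorem 2.1** *Let $\beta$ have $J$ non-zero entries, with $f_\beta\in\Theta^n$. Suppose that its support is compatible with constants $\phi$ and $\nu$, and that*

$$\lambda\ge8\lambda_0/\gamma,\qquad \lambda_1\sqrt J\le\gamma\phi/16 . \tag{6}$$

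*Then on $\mathcal S$, simultaneously for all such $\beta$,*

$$\mathcal E(f_{\hat\beta})+\frac{\gamma\lambda}2\|\hat\beta-\beta\|_1\ \le\ 2R(f_\beta)+1200\,\frac{\lambda^2J}{\phi^2}. \tag{7}$$

*If $f^0=f_\beta$, then $R(f_\beta)=0$, and also $\|f_{\hat\beta}-f^0\|^2\le C\lambda^2J/\phi^2$.*

The next lemma relates $R$ to familiar quantities.

**Lemma 2.2** *For fixed $\beta$, we have $ER(f_\beta)\le2ED(f_\beta)$, which is twice the excess risk of $f_\beta$ for the loss $\rho$. If $I$ has finite length $\Delta$, then $R(f)\le\Delta^2\|f-f^0\|_n^2$ for all $f$.*

### 2.3 The range of sparsity

Suppose that $K$, $A$, $\sigma$, $\phi$ and $\nu$ are fixed, and take $\lambda=8\lambda_0/\gamma$ with $\alpha=1/p$. The estimation error in (7) is then of order $J\log p/n$, and (6) allows

$$J\le {\rm const.}\ \frac{n}{\log^2n\,\log p}.$$

Up to the factor $\log^2n$, this is the whole range in which $J\log p/n$ is small. There is no condition on the signs or sizes of the individual coefficients.

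For Poisson regression, $V\kappa=1+3\mu$. Large true means thus shorten the range through $A$, and the means of other candidate fits play no role.

### 2.4 The logistic case

For binary responses, $I=(0,1)$ and $\eta_\theta(z)=\theta$. Hence $\psi(0,\theta)=T(\theta)$ and $\psi(1,\theta)=-T(-\theta)$. Since $V\kappa=1-3V$ and $V\log^3(e/V)\le4$, we may take $A=1$ and $\sigma=2$ for every target. Choosing $\alpha=1/n$ gives the following.

**Corollary 2.3** *Let the responses be binary, with $|x_{ij}|\le K$ and $f^0$ arbitrary. Take $\lambda=CK\sqrt{\log(2np)/n}$. With probability at least $1-C/\sqrt n$,*

$$\mathcal E(f_{\hat\beta})+\frac\lambda2\|\hat\beta-\beta\|_1\le2\|f_\beta-f^0\|_n^2+1200\,\frac{\lambda^2J}{\phi^2}$$

*for all $\beta$ whose support is compatible with constants $\phi$ and $\nu=\infty$, and has size*

$$J\le \frac{c\,n\phi^2}{K^2\log^2(2n)\log(2p)}.$$

## 3. On the choice of loss

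### 3.1 The likelihood needs its neighborhood

Let $\tilde\beta$ denote any minimizer, over $f_\beta\in\Theta^n$, of the usual criterion

$$\frac1n\sum_i\big(b(x_i^T\beta)-Y_ix_i^T\beta\big)+\lambda\|\beta\|_1 .$$

For $n=p=2^r$, the Hadamard design is $x_{ij}=(-1)^{i\cdot j}$, with $i,j\in\mathbb F_2^r$. It is orthonormal: $\|f_u\|_n=\|u\|_2$.

**Theorem 3.1** *Suppose that $0\in\Theta$, and that the support of $Q$ is bounded below or above. For the Hadamard design and large $n$, there is a vector $\beta^0$ with $O(\sqrt n)$ non-zero entries such that $f^0=f_{\beta^0}$ takes values in a fixed compact subset of $\Theta$, and the following hold with probability tending to one.*

*(i) For every $\lambda\ge0$ and every minimizer $\tilde\beta$,*

$$\|\tilde\beta-\beta^0\|_2^2\ge c,\qquad \mathcal E(f_{\tilde\beta})\ge c\,n^{-1/4}.$$

*(ii) The estimator (2), with a suitable $\lambda\asymp\sqrt{\log n/n}$, satisfies*

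$$\|\hat\beta-\beta^0\|_2^2+\mathcal E(f_{\hat\beta})\le C\,n^{-1/2}\log n .$$

*Here the constants depend only on the family.*

The theorem covers logistic and Poisson regression. In other families, $0\in\Theta$ can be arranged by a fixed offset. Since (i) holds for all $\lambda$ at once, data-driven tuning does not help. The sparsity restriction in Lemma 2.1 of van de Geer (2007) is thus sharp for the likelihood, up to a factor $\sqrt{\log p}$.

### 3.2 The price of a global margin

For binary responses and $|\theta|\ge1$, we have $\log(e\kappa(\theta))\asymp|\theta|$. The next lemma therefore shows that (4) with $r=2$ is of the best possible order.

**Lemma 3.2** *For binary responses, let $\rho'$ be any loss that is convex and differentiable in $\theta$, with score $\psi'$. Suppose that*

$$E_\theta[\rho'(Y,\theta+h)-\rho'(Y,\theta)]\ge V(\theta)h^2/4\qquad\text{for all }\theta,h.$$

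*Then $E_\theta\psi'(Y,\theta)^2\ge\theta^2V(\theta)/64$.*

### 3.3 Relation with earlier work

Conditions of the type $J\lambda=O(1)$ appear in the results for general designs of van de Geer (2007, 2008), Bach (2010), and Huang and Zhang (2012). Two ways around them are known.

The first is to assume more about the design. Negahban et al. (2012) use sub-Gaussian random covariates. For robust losses, there are the nonlinear impact condition of Belloni and Chernozhukov (2011) and the well-spreadness condition of d'Orsi et al. (2021).

The second is to confine all candidate fits to a known region in which the variance is bounded below. This is done in the model selection theory of Abramovich and Grinshtein (2016), whose estimator requires a combinatorial search. We know of no earlier convex estimator that reaches nearly linear sparsity in general exponential families without one of these two devices.

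Other losses have been used in particular models. Examples are the exponential loss for binary data (Friedman et al. 2000), its analogue for Ising models (Vuffray et al. 2016), and a weighted score for Poisson regression (Jia et al. 2019). Integrating a binary loss over thresholds is an idea of Matheson and Winkler (1976). In (1) we integrate the binary scores instead, which is what preserves convexity in $\theta$.

The proof of Lemma 1.2 uses Maurey's sampling argument at several scales, as in Rudelson and Vershynin (2008) and Haviv and Regev (2015), and a supermartingale from Bercu and Touati (2008). The treatment of $\nu$ in Theorem 2.1 follows van de Geer (2007). The example in Theorem 3.1 combines the extremal vectors of the uncertainty principle (Donoho and Stark 1989) with bent functions (Rothaus 1976).

## 4. Proofs

**Proof of Theorem 1.1.** Let $\ell(t)=e^t/(1+e^t)$. Direct calculation gives $T(t)=e^tT(-t)$, and hence

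$$T(t)=\ell(t)w(t),\qquad T(-t)=(1-\ell(t))w(t).$$

Also $T'(t)=e^t\log(1+e^{-t})$. Since $x/(1+x)\le\log(1+x)\le x$ for $x>0$,

$$\ell(t)\le T'(t)\le1. \tag{8}$$

In particular $|w'|\le1$. As $w(0)=4\log2$, we get $0<w(t)\le3+|t|$. We can now write

$$\psi(y,\theta)=\int_{z\in I,\ z\ge y}T(\eta_\theta(z))\,dz-\int_{z\in I,\ z<y}T(-\eta_\theta(z))\,dz. \tag{9}$$

*Step 1: finiteness and centering.* For $z\ge y$, we have $1-\pi_\theta(z)\ge P_\theta(Y\le y)>0$. So the first integrand in (9) is at most a constant, depending on $y$ and $\theta$, times $\sqrt{\pi_\theta(z)}$. This is integrable, because $P_\theta$ has exponential tails. The second integral is treated in the same way.

The expected absolute value of the integrand in (1) is

$$2w(\eta_\theta)\pi_\theta(1-\pi_\theta)\le C\sqrt{\pi_\theta(1-\pi_\theta)},$$

which is also integrable. Fubini's theorem gives $E_\theta\psi(Y,\theta)=0$.

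*Step 2: the log-odds.* For $h>0$ and $z\in I$,

$$\eta_{\theta+h}(z)-\eta_\theta(z)=\log E_\theta\big[e^{h(Y-z)}\,\big|\,Y>z\big]-\log E_\theta\big[e^{h(Y-z)}\,\big|\,Y\le z\big]. \tag{10}$$

The last expectation is at most one. Applying Jensen's inequality to the first one gives

$$\eta_{\theta+h}(z)-\eta_\theta(z)\ge h\,E_\theta(Y-z)_+/\pi_\theta(z). \tag{11}$$

So $\eta_\theta(z)$ increases with $\theta$. By (9), $\psi(y,\cdot)$ is increasing, and hence $\rho(y,\cdot)$ is finite and convex.

*Step 3: the two lower bounds.* Let $h>0$. The contribution of a threshold $z$ to $\psi(y,\theta+h)-\psi(y,\theta)$ is

$$\int_{\eta_\theta(z)}^{\eta_{\theta+h}(z)}T'(\pm t)\,dt,$$

with the plus sign when $z\ge y$. By (8), $T'(\pm t)\ge\ell(t)(1-\ell(t))=\ell'(t)$. Each contribution is therefore at least $\pi_{\theta+h}(z)-\pi_\theta(z)\ge0$, and

$$\psi(y,\theta+h)-\psi(y,\theta)\ge\mu(\theta+h)-\mu(\theta).$$

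For $z\ge y$, (8) also shows that the integrand is at least $\pi_\theta(z)$. By (11), the contribution is then at least $hE_\theta(Y-z)_+$. Discarding the thresholds $z<y$, we find

$$\psi(y,\theta+h)-\psi(y,\theta)\ge h\int_y^\infty E_\theta(Y-z)_+\,dz=h\,a^+(y,\theta).$$

Integrating the last two displays in $h$ proves (3) for $h>0$. The reflection $(y,\theta)\mapsto(-y,-\theta)$ changes the sign of $\psi$ and interchanges $a^+$ and $a^-$. This gives the case $h<0$.

Let $Y'$ be an independent copy of $Y$. By symmetry and Jensen's inequality,

$$E_\theta a^\pm=\tfrac14E_\theta(Y'-Y)^2=V/2,\qquad E_\theta(a^\pm)^2\le\tfrac18E_\theta(Y'-Y)^4=\tfrac18(2\kappa+6)V^2\le\kappa V^2. \tag{12}$$

The bound for the excess risk follows.

*Step 4: moments of the score.* Let $m$ be a median of $P_\theta$, and put $W(y)=\int_m^yw(\eta_\theta(z))\,dz$. By (1) and Step 1, $\psi(Y,\theta)=E_\theta W(Y)-W(Y)$. It suffices to bound the moments of $W(Y)$.

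Let $L(y)=-\log\min\{P_\theta(Y\ge y),P_\theta(Y\le y)\}$. For $z$ strictly between $m$ and $y$, we have $|\eta_\theta(z)|\le L(y)$. With $L=L(Y)$, it follows that

$$|W(Y)|\le|Y-m|(3+L),\qquad P_\theta(L>t)\le2e^{-t}.$$

Since $|m-\mu|\le\sqrt V$, we have $E_\theta|Y-m|^r\le CV^{r/2}\kappa^{(r-2)/2}$ for $r=2,4$. The Cauchy–Schwarz inequality extends this to $r=3$.

For $r=2,3$, split according to whether $L\le t$, and use Hölder's inequality on $\{L>t\}$. This yields

$$E_\theta|W(Y)|^r\le CV^{r/2}(3+t)^r\big(\kappa^{(r-2)/2}+\kappa^{r/4}e^{-t(4-r)/4}\big).$$

Taking $t=\log\kappa$ proves (4). □

**Proof of Lemma 1.2.** Write $E_i$ for expectation given $\mathcal G_{i-1}$.

*The first condition.* We have $E_i\xi_i=0$. By (4), with $M=C\sigma$,

$$\sum_iE_i\xi_i^2\le nM^2,\qquad \delta:=\frac{\sum_iE|\xi_i|^3}{n^{3/2}M^3}\le C\sqrt{\frac A{n\sigma^2}}.$$

The probability that some $\xi_i^2$ exceeds $nM^2$ is at most $\delta$. The truncated variables $\zeta_i=\xi_i^21\{\xi_i^2\le nM^2\}$ satisfy $\sum_iE\zeta_i^2\le\delta n^2M^4$. By Chebyshev's inequality, $\sum_i(\zeta_i-E_i\zeta_i)$ exceeds $nM^2$ with probability at most $\delta$. Thus $\sum_i\xi_i^2\le2nM^2$ with probability at least $1-2\delta$.

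The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It implies that, for each $j$ and each real $t$,

$$E\exp\Big(t\sum_ix_{ij}\xi_i-\frac{t^2}2\sum_ix_{ij}^2(\xi_i^2+E_i\xi_i^2)\Big)\le1.$$

On the preceding event, the second sum is at most $3nK^2M^2$. Apply Markov's inequality, optimize over $t$, and take a union bound over $j$ and both signs. The first condition follows with $\lambda_0=KM\sqrt{6\log(2p/\alpha)/n}$, at the cost of a further probability $\alpha$.

*The second condition.* By (12), $E_ia_i^\pm=V_i/2$ and $E_i(a_i^\pm)^2\le AV_i$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$E_i\exp\big(-a_i^\pm/(2A)\big)\le\exp\big(-V_i/(8A)\big).$$

Let $B\subset\{1,\dots,n\}$ be a random set with $\{i\in B\}\in\mathcal G_{i-1}$. For either sign, iterated conditioning and Markov's inequality give, with probability at least $1-e^{-z}$,

$$\sum_{i\in B}V_i\le4\sum_{i\in B}a_i^\pm+8Az. \tag{13}$$

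Let $t$ range over the numbers $2^{-l}$, $0\le l\le\lceil\frac12\log_2n\rceil$. Put

$$m_t=\lceil32t^{-2}\log(4n)\rceil,\qquad z_t=2m_t\log(2p+1).$$

Let $\mathcal U_t$ be the set of averages of $m_t$ vectors from $\{0,\pm e_1/K,\dots,\pm e_p/K\}$. It is non-random and has at most $(2p+1)^{m_t}$ elements.

Apply (13), with $z=z_t$ and both signs, to all sets

$$B=\{i:x_i^Tu'\ge3t/4\},\qquad u'\in\mathcal U_t.$$

The total failure probability is at most $2\sum_t(2p+1)^{-m_t}\le1/n$. Assume from now on that all these inequalities hold.

Fix $u$ with $\|u\|_1=1/K$, and put $g=f_u$, so that $|g_i|\le1$. Draw $m_t$ independent vectors, each equal to ${\rm sign}(u_j)e_j/K$ with probability $K|u_j|$. By Hoeffding's inequality, their average $u'$ violates $\max_i|x_i^Tu'-g_i|\le t/4$ with probability at most $2ne^{-m_tt^2/32}<1$. So some $u'\in\mathcal U_t$ satisfies this bound. Its set $B$ contains $\{i:g_i\ge t\}$ and is contained in $\{i:g_i\ge t/2\}$. Hence

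$$\sum_{g_i\ge t}V_i\le4\sum_{g_i\ge t/2}a_i^++8Az_t .$$

Multiply by $t^2$ and sum over $t$. We use the bounds

$$\sum_{t\le g_i}t^2\ge g_i^2/4\quad(g_i\ge n^{-1/2}),\qquad \sum_{t\le2g_i}t^2\le\tfrac{16}3(g_i)_+^2,\qquad \sum_tt^2z_t\le C\log^2(2n)\log(2p).$$

The indices with $0<g_i<n^{-1/2}$ contribute at most $A$ to $\sum_iV_i(g_i)_+^2$, because $V_i\le A$. Therefore

$$\sum_iV_i(g_i)_+^2\le100\sum_ia_i^+(g_i)_+^2+CA\log^2(2n)\log(2p).$$

The same argument applied to $-u$, with $a_i^-$, handles the negative parts. Add the two bounds, take square roots and use positive homogeneity. □

**Proof of Theorem 2.1.** Put $u=\hat\beta-\beta$ and $\hat D=D(f_{\hat\beta})$. Let "in" refer to the support of $\beta$. By the definition of $D$,

$$\frac1n\sum_i\big(\rho(Y_i,f_i)-\rho(Y_i,f_i^0)\big)=\frac1n\sum_i\xi_i(f_i-f_i^0)+D(f).$$

Comparing the criterion at $\hat\beta$ and at $\beta$ therefore gives, on $\mathcal S$,

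$$\hat D\le D(f_\beta)+\lambda_0\|u\|_1+\lambda\big(\|u_{\rm in}\|_1-\|u_{\rm out}\|_1\big). \tag{14}$$

We claim that

$$\|u_{\rm in}\|_1-\|u_{\rm out}\|_1+\frac\gamma2\|u\|_1\le2\sqrt J\,\|f_u\|/\phi. \tag{15}$$

If $\|u_{\rm out}\|_1>3\|u_{\rm in}\|_1$, the left side is negative. Otherwise, multiply the compatibility inequality by $1+\gamma\le2$, and use $(1+\gamma)/(1+\nu)=1-\gamma$. This gives (15), even with $\gamma$ in place of $\gamma/2$.

Insert (15) into (14), and bound $\|f_u\|$ by the second condition in $\mathcal S$. With $s=20\lambda\sqrt J/\phi$, we get

$$\hat D+\Big(\frac{\gamma\lambda}2-\lambda_0-\frac{2\lambda\lambda_1\sqrt J}\phi\Big)\|u\|_1\le D(f_\beta)+sN(f_u).$$

By (6), the expression in parentheses is at least $\gamma\lambda/4$.

The functional $N$ is subadditive, being a Euclidean norm of the non-negative sublinear functions $\sqrt{a_i^+}(g_i)_++\sqrt{a_i^-}(g_i)_-$. So (5) gives

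$$sN(f_u)\le s\sqrt{2\hat D}+sN(f^0-f_\beta)\le\tfrac12\hat D+\tfrac12N(f^0-f_\beta)^2+\tfrac32s^2 .$$

It follows that

$$\hat D+\frac{\gamma\lambda}2\|u\|_1\le2R(f_\beta)+3s^2. \tag{16}$$

Since $\hat D\ge\mathcal E(f_{\hat\beta})$, this proves (7).

If $f^0=f_\beta$, then (5), (6) and (16) yield

$$\|f_u\|\le10\sqrt{2\hat D}+\lambda_1\|u\|_1\le C\lambda\sqrt J/\phi.\qquad\square$$

**Proof of Lemma 2.2.** By (12), the expectations of $N(f^0-f_\beta)^2$ and $N(f_\beta-f^0)^2$ both equal $E\|f_\beta-f^0\|^2/2$. The first claim now follows from (5).

If $I$ has length $\Delta$, then (10) shows that $\eta_\theta(z)$ is $\Delta$-Lipschitz in $\theta$. By (8) and (9), $\psi(y,\cdot)$ is $\Delta^2$-Lipschitz, so $d(y;\theta,\theta+h)\le\Delta^2h^2/2$. Together with $a^\pm\le\Delta^2/2$, this gives the second claim. □

**Proof of Theorem 3.1.** By reflection, we may assume that the support is bounded below by $y_0$. Choose $0<a\le1$ with $[-4a,4a]\subset\Theta$. In this proof, constants may depend on the family.

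*The target.* Let $C_0$ be a large constant, fixed below. Let $q$ be the smallest power of two with $J:=q^2\ge C_0\sqrt n$. For large $n$, we have $q\ge16$ and $J\le n$. Choose a subspace $\mathcal J\subset\mathbb F_2^r$ of size $J$, and identify it linearly with $\mathbb F_q\times\mathbb F_q$.

Let $\Omega$ be a two-dimensional $\mathbb F_2$-subspace of $\mathbb F_q$, and let ${\rm tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Set $\beta^0=0$ outside $\mathcal J$, and

$$\beta^0_{(s,t)}=-\frac aq\sum_{\omega\in\Omega\setminus\{0\}}(-1)^{{\rm tr}(\omega st)}.$$

This equals $-3a/q$ when all three traces vanish, and $a/q$ otherwise. The fraction of negative entries in $\mathcal J$ is $1/q+(1-1/q)/4\le1/3$.

Each row of the design, restricted to $\mathcal J$, has the form $(-1)^{{\rm tr}(s's+t't)}$. Summing first over $s$ shows that, for $\omega\ne0$,

$$\Big|\sum_{s,t}(-1)^{{\rm tr}(\omega st+s's+t't)}\Big|=q.$$

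Hence $|f_i^0|\le3a$ for all $i$.

*Part (ii).* The $V_i$ and $\kappa_i$ are bounded, and the $V_i$ are bounded away from zero. Every set is therefore compatible with $\phi^2=\min_iV_i$ and $\nu=\infty$. Also $\lambda_1\sqrt J\to0$. Lemma 1.2 with $\alpha=1/n$ and Theorem 2.1 give the result.

*An event for part (i).* By the Paley–Zygmund inequality, there are $c_1,c_2>0$ with

$$P_\theta\big(|Y-\mu(\theta)|\ge2c_1\big)\ge3c_2\qquad(|\theta|\le3a).$$

Put $B=\mu(3a)-y_0+1$. The annihilator $\mathcal J^\perp$ has $n/J\to\infty$ elements. By Chebyshev's inequality, with probability tending to one,

$$\frac Jn\sum_{i\in\mathcal J^\perp}(Y_i-y_0)\le B,\qquad \#\{i:|Y_i-\mu(f_i^0)|\ge2c_1\}\ge2c_2n. \tag{17}$$

We work on this event, which does not involve $\lambda$. Fix $C_0$ so that $36B^2/C_0^2\le c_1^2c_2$.

Write $u=\tilde\beta-\beta^0$, $h=f_u$ and $\tilde\mu_i=\mu(x_i^T\tilde\beta)$. The lower bound for $V$ on $[-4a,4a]$ and the convexity of $b$ give a constant $c_3>0$ with

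$$\mathcal E(f_{\tilde\beta})\ge\frac{c_3}n\sum_i\min(h_i^2,|h_i|). \tag{18}$$

The optimality conditions are

$$\frac1n\sum_ix_{ij}(Y_i-\tilde\mu_i)=\lambda z_j, \tag{19}$$

where $|z_j|\le1$, and $z_j=1$ if $\tilde\beta_j>0$. Call $j$ *missed* if $\beta_j^0>0$ and $\tilde\beta_j\le0$.

*Case 1: at most $J/12$ indices are missed.* At least $7J/12$ indices in $\mathcal J$ then have $z_j=1$, so $\sum_{j\in\mathcal J}z_j\ge J/6$. Sum (19) over $j\in\mathcal J$. Using $\sum_{j\in\mathcal J}x_{ij}=J\,1\{i\in\mathcal J^\perp\}$, the bound $\tilde\mu_i\ge y_0$ and (17), we get $\lambda J/6\le B$.

Parseval's identity applied to (19) now gives

$$\frac1n\sum_i(Y_i-\tilde\mu_i)^2\le n\lambda^2\le36B^2n/J^2\le c_1^2c_2 .$$

So $|Y_i-\tilde\mu_i|>c_1$ for at most $c_2n$ indices. By (17), at least $c_2n$ indices have $|\tilde\mu_i-\mu(f_i^0)|\ge c_1$. At these indices $|h_i|\ge c$, because $V$ is bounded on $[-4a,4a]$. Thus $\|u\|_2^2=\|h\|_n^2\ge c$, and (18) gives $\mathcal E(f_{\tilde\beta})\ge c$.

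*Case 2: more than $J/12$ indices are missed.* Each missed index has $|u_j|\ge a/q$, so $\|u\|_2^2\ge a^2/12$.

Put $\varepsilon=\mathcal E(f_{\tilde\beta})/c_3$. Split $h=h'+h''$, with $h_i'=h_i1\{|h_i|\le1\}$. Let $u=u'+u''$ be the corresponding splitting of the Hadamard coefficients. By (18),

$$\|u'\|_2^2=\|h'\|_n^2\le\varepsilon,\qquad \|u''\|_\infty\le\frac1n\sum_i|h_i''|\le\varepsilon .$$

If $\varepsilon\le a/(2q)$, then $|u_j'|\ge a/(2q)$ at every missed index, which forces $\varepsilon\ge a^2/48$. In either case,

$$\varepsilon\ge\min\{a/(2q),\,a^2/48\}\ge c\,n^{-1/4}.\qquad\square$$

**Proof of Lemma 3.2.** Under $P_\theta$, the risk is minimized at $\theta$, so $E_\theta\psi'(Y,\theta)=0$. Since $Y$ is binary, $\psi'(y,\theta)=v(\theta)(\mu(\theta)-y)$ for some function $v$.

Convexity and the margin assumption at zero give

$$\theta\,v(\theta)\big(\mu(\theta)-\tfrac12\big)=\theta\,E_0\psi'(Y,\theta)\ge E_0[\rho'(Y,\theta)-\rho'(Y,0)]\ge\theta^2/16.$$

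Hence $|v(\theta)|\ge|\theta|/8$. Finally, $E_\theta\psi'(Y,\theta)^2=v(\theta)^2V(\theta)$. □
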